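# A Resolution Limit for Positive Sources in the Near Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the far field, total-variation minimization recovers positive point sources however close they are. We show that this fails for the Fresnel operator once range is unknown, and we determine the resulting two-point limit up to absolute constants. Take $2N+1$ sensors, with $N$ large, and a curvature search interval of length $\tau\le 1/N$. Put $K=N+\tau^{-1/2}\log N$. Two sources whose linear and quadratic phase coefficients differ by $\Delta x$ and $\Delta t$ are governed by the number $K(|\Delta x|+|\Delta t|/|\Delta x|)$. If this number is small and the sources lie away from the ends of the search interval, no scene containing both is recovered, whatever its complex amplitudes. If it is large, every positive pair is recovered exactly. Positive sources on one bearing therefore need no separation, whereas sources at one range need separation of order $1/K$. The obstruction persists on polynomially fine range grids. The proofs rest on a Harnack inequality for the beam equation and on an extrapolation of the data of a positive scene to an aperture of size $K$.

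## 1. Introduction

### 1.1. Does positivity survive wavefront curvature?

A linear array with spacing $d$ and wavenumber $k_\lambda=2\pi/\lambda$ responds to a source at range $r$ and angle $\theta$, in the Fresnel regime, with

$$
a_{\rm Fr}(r,\theta)[n]=e^{i(nx+n^2t)},\qquad x=k_\lambda d\cos\theta,\qquad t=-\frac{k_\lambda d^2}{2r}\sin^2\theta. \tag{1.1}
$$

Daei, Fodor and Skoglund [3] study total-variation (TV) minimization for these atoms, with continuous angles and finitely many ranges. Their quadratic-phase aperture certification (QPAC) is a sufficient condition for recovery, uniform over all amplitudes. They give no converse, and they leave continuous range open.

Uniformity over amplitudes hides a basic feature of the far-field problem. When $t$ is known, sources that are in phase need no separation: the samples $|n|\le N$ determine any $N$ positive sources among all positive measures [5]. This is the main setting in which a convex program resolves arbitrarily far below the Rayleigh length. It suggests a question opposite to that of [3].

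> Which pairs of near-field sources can TV minimization recover when the amplitudes are as favorable as possible?

The answer depends on the orientation of the pair. Positivity still gives unlimited resolution in range, but it no longer does so in angle.

### 1.2. Range uncertainty imitates angular blur

Let $G_s(x)=(4\pi s)^{-1/2}e^{-x^2/4s}$. At every aperture position $\xi$,

$$
\int e^{i\xi x}G_s(x)\,dx=e^{-s\xi^2}=\int e^{i\xi^2t}\frac{s\,dt}{\pi(s^2+t^2)}. \tag{1.2}
$$

A Gaussian spread in angle thus has the same data as a Cauchy spread in curvature, and both scenes are positive. The identity itself involves neither point sources nor a bounded search region. We localize its dual form and show that two sufficiently close point sources are subject to the same exchange.

### 1.3. Main resolution result

Suppose range is searched within a factor of two of its true value $r$. For a half-wavelength array with $N_r$ sensors and length $D_{\rm ap}\ll r$, the smallest angular separation at which two sources at range $r$ can be recovered has order

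$$
\Delta_*=\frac{\lambda}{D_{\rm ap}+\sqrt{\lambda r}\,\log N_r}. \tag{1.3}
$$

Positivity lengthens the aperture by about $\log N_r$ Fresnel-zone radii and no more. For $r\lesssim D_{\rm ap}^2/(\lambda\log^2N_r)$, the limit has the Rayleigh order $\lambda/D_{\rm ap}$, even with noiseless data.

### 1.4. Comparison with related work

Separation theorems [1, 15] and QPAC [3] give sufficient conditions. Atomic-norm programs with continuous range or chirp rate are proposed and tested numerically in [2, 18]. Far-field converses such as those in [4, 6] depend on unfavorable signs. The limits for positive sources in [7, 10] are caused by noise and vanish with it. The obstruction here is noiseless and holds for every sign pattern.

Recovery of positive sources without separation is known for Fourier data [5], for Gaussian blur [16], and for tensor-product kernels [9]. The closest work to ours is that of Poon and Peyré [14]. They analyze colliding positive pairs for general multidimensional kernels, assuming that a limiting certificate is nondegenerate. Their experiments on Gaussian mixtures of unknown mean and width indicate that this assumption can fail for some orientations of the pair. For such mixtures, the heat equation is also known to weaken identifiability [8]. For the Fresnel kernel we exclude every certificate, at an explicit separation, and prove a matching recovery theorem. We know of no earlier bound of either kind for positive Fresnel sources.

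Several of our tools have precedents. The link between the beam operator and Brownian motion at a Cauchy time, which underlies (1.2), appears in Nane [11]. The logarithm in (1.3) is analogous to the one in the Nevai–Totik inequality for the weight $e^{-|x|}$ [13], and Lemma A.3 adapts their device of replacing a weight by a multiplier of controlled degree. Interpolation by Blaschke products in a strip is classical [17]. For well-separated pairs we use the Hermite certificate of [1].

### 1.5. Contributions and organization

1. We prove a non-recovery theorem that holds for all amplitudes and in the presence of arbitrary other sources (Theorem 2.1).
2. We show that a close positive pair has the same data as one source surrounded by a faint positive halo (Theorem 2.2).
3. We prove a matching recovery theorem with continuous range, and separation-free recovery along a bearing (Theorem 2.3).

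Section 2 states these results. Sections 3 and 4 present the estimates behind them, and Section 5 discusses their scope. The proofs are in the appendices.

**Notation and conventions.** We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\operatorname{sinc}z=\sin z/z$, and

$$E_\xi(x,t)=e^{i(\xi x+\xi^2t)}.$$

*Rescaling by $\Lambda$* means passing to the coordinates $(\Lambda x,\Lambda^2t)$, which turns $E_\xi$ into $E_{\xi/\Lambda}$. The $C^m$ norm is the largest supremum of a partial derivative of order at most $m$. The constants $c,C$ are positive and may change from line to line. They are absolute unless stated otherwise.

## 2. Models and main results

### 2.1. The Fresnel TV problem

We index the sensors from the center of the array. Let $N\ge2$, and let $\Omega\subset\mathbb T\times\mathbb R$ be a compact search domain. A complex measure $\mu_0$ on $\Omega$ is *recovered* if it is the unique minimizer of

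$$
\min_\mu\|\mu\|_{\rm TV}\quad\text{subject to}\quad\int_\Omega E_n\,d\mu=\int_\Omega E_n\,d\mu_0,\qquad |n|\le N. \tag{2.1}
$$

Recovery is invariant under translations of $(x,t)$. Put $V=\operatorname{span}\{E_n:|n|\le N\}$. A scene $\mu$ is *in phase at sensor $n$* if $E_n\mu$ is a constant multiple of a positive measure.

A set is *$h$-dense* in a rectangle if it meets every closed vertical segment of length $h$ in that rectangle. This covers both continuous range and range grids.

### 2.2. Non-recovery theorems

For $0<\beta\le\pi$ and $\tau>0$, set

$$
R_{\beta,\tau}=[-\beta,\beta]\times[-\tau,\tau],\qquad K_\beta=\frac N\beta+\frac{\log N}{\sqrt\tau},\qquad K=N+\frac{\log N}{\sqrt\tau}.
$$

**Theorem 2.1.** *There is an absolute constant $c>0$ with the following property. Let $\Omega$ be $h$-dense in $p_1+R_{\beta,\tau}$, where $h\le cN^{-6}K_\beta^{-2}$. Suppose that $\Omega$ contains a $C^2$ graph $t=\gamma(x)$ joining $p_1=(x_1,t_1)$ to $p_2=(x_2,t_2)$, with*

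$$
0<|x_2-x_1|\le c/K_\beta,\qquad|\gamma'|\le c/K_\beta,\qquad|\gamma''|\le c.
$$

*Then no measure whose support contains $p_1$ and $p_2$ is recovered. Unless such a measure is in phase at one of the sensors, it is not even a minimizer.*

A solution of the TV-penalized least-squares problem minimizes (2.1) for its own data. The last assertion therefore also restricts the output of that estimator, for all data and all penalty weights.

For positive scenes, the competing measure can place almost all of its mass at a point where there is no source.

**Theorem 2.2.** *Let $\sigma$ be a probability measure on $[-c/K_\beta,c/K_\beta]\times\{0\}$ with mean zero and variance $v$. There is a probability measure on $R_{\beta,\tau}$ with the same data as $\sigma$ and with an atom of mass at least $1-CK_\beta^2v$ at the origin.*

### 2.3. Exact recovery theorem

For distinct points $p_1,p_2$, define

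$$
\varrho(p_1,p_2)=|\Delta x|+\frac{|\Delta t|}{|\Delta x|}.
$$

Here $|\Delta x|$ is distance in $\mathbb T$, and $\varrho=\infty$ when $\Delta x=0$.

**Theorem 2.3.** *Let $\Omega\subset\mathbb T\times I$, where $I$ is an interval of length $\tau\le1/N$.*

*(a) There are absolute constants $C,N_0$ such that, if $N\ge N_0$ and $K\varrho(p_1,p_2)\ge C$, every positive measure on $\{p_1,p_2\}\subset\Omega$ is recovered.*

*(b) If $N\ge N_0(L)$, every positive measure on $L$ points of $\Omega$ with a common $x$-coordinate is recovered. No separation is required.*

Applying Theorem 2.1 to a straight segment gives the two-point law.

**Corollary 2.4.** *Let $N\ge N_0$, $\tau\le1/N$, $\Omega=\mathbb T\times[-\tau/2,\tau/2]$, and $|t_1|\le\tau/4$. If $K\varrho(p_1,p_2)\le c$, the pair is recovered for no choice of nonzero complex amplitudes. If $K\varrho(p_1,p_2)\ge C$, it is recovered for every choice of positive amplitudes.*

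Up to constants, the unresolvable displacements form the bow tie $K|\Delta t|\le|\Delta x|\le1/K$. In particular, moving one of two sources off their common bearing can destroy recovery.

### 2.4. Physical coordinates and the far-field limit

Return to (1.1), with $d=\lambda/2$, sensors $0,\dots,N_r-1$, and $D_{\rm ap}=(N_r-1)d$. Fix a closed interval $\Theta\subset(0,\pi)$ and an interior angle $\theta_1$. The constants in the next statement depend only on $\Theta$ and $\theta_1$.

**Corollary 2.5.** *Let $N_r\ge N_0$, $r\ge CD_{\rm ap}$, and $\theta_2\in\Theta$. Let $\mathcal R\subset[r/2,2r]$ be a closed set that contains $r$ and meets every closed subinterval of length $N_r^{-8}r$. Consider TV minimization over $\mathcal R\times\Theta$.*

*(a) If $0<|\theta_2-\theta_1|\le c\Delta_*$, no scene containing $(r,\theta_1)$ and $(r,\theta_2)$ is recovered.*

*(b) If $|\theta_2-\theta_1|\ge C\Delta_*$, this pair is recovered whenever it is in phase at sensor $\lfloor(N_r-1)/2\rfloor$.*

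For finite $\mathcal R$, this is the semi-discrete program of [3]. As $r\to\infty$, the limit $\Delta_*$ tends to zero, in agreement with the far-field theory. At the Fraunhofer distance $2D_{\rm ap}^2/\lambda$, however, it is below the Rayleigh length only by a factor of order $\log N_r$.

## 3. A Harnack inequality for nonnegative certificates

A positive scene is certified by a nonnegative function $u=\operatorname{Re}P$, $P\in V$, that vanishes on its support. Such functions solve the beam equation

$$u_{tt}+u_{xxxx}=0.$$

Two colliding zeros at one range would force $u=u_{xx}=0$ in the limit. The next inequality excludes this, uniformly in the number of sensors.

For an integer $M\ge8$, put $\ell=\log M$, so that $4\le\ell^2\le M$. Let $\mathcal B_M$ be the set of real-valued linear combinations of at most $M$ functions $e^{i(\xi x\pm\xi^2t)}$ with $\xi\in[-1,1]$.

**Theorem 3.1.** *There are absolute constants $b,C_1,C_2$ such that every $u\in\mathcal B_M$ that is nonnegative on $[-bM,bM]\times[-\ell^2,\ell^2]$ satisfies*

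$$
\|u\|_{C^3([-1,1]^2)}\le C_1u_{xx}(0)+C_2u(0).
$$

Complex amplitudes introduce a shear, and a range grid gives nonnegativity only on a subset. To allow both, set

$$R_M=[-(b+1)M,(b+1)M]\times[-2\ell^2,2\ell^2],\qquad B_0=[-\tfrac12,\tfrac12]^2.$$

**Corollary 3.2.** *Let $u(x,t)=w(x+at,t)$, where $w\in\mathcal B_M$ and $|a|\le1$. If $u(0)=0$ and $u\ge0$ on a set that is $cM^{-6}$-dense in $R_M$, then $\|u\|_{C^3(B_0)}\le Cu_{xx}(0)$.*

## 4. The virtual aperture of a positive scene

Recovery rests on two facts. The first is that the physical sensors can imitate any sensor position $|\xi|\lesssim K$. The error may be large far from the sources, but it is dominated by a small multiple of a positive function whose integral is measured.

**Proposition 4.1.** *There are absolute constants $c_1,c_2,N_0$ with the following property. Let $N\ge N_0$ and $\tau\le1/N$, and put $\Lambda=c_1K$ and $\eta=e^{-c_2\sqrt N}$. There are a function $u_*\in\operatorname{Re}V$ and a smooth family $P_\xi\in V$ such that, for $|\xi|\le\Lambda$ and $0\le j\le2$, the error $H=\Lambda^j\partial_\xi^j(E_\xi-P_\xi)$ satisfies*

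$$
|H|\le\eta u_*\quad\text{on }[-\pi,\pi]\times[-\tau,\tau]. \tag{4.1}
$$

*Moreover, for $|x|\le3\sqrt\tau$, $|t|\le3\tau$ and all integers $a,a'\ge0$,*

$$
\eta^{-1}|\partial_x^a\partial_t^{a'}H|+|\partial_x^a\partial_t^{a'}u_*|\le C_{a,a'}\Lambda^{a+2a'}. \tag{4.2}
$$

The second fact is that a continuous aperture determines the relevant scenes stably. For a real, compactly supported measure $\nu$ on $\mathbb R^2$, put

$$
F_\nu(\xi)=\int E_\xi\,d\nu,\qquad\mathcal D(\nu)=\|F_\nu\|_{C^2([-1,1])},\qquad\|\nu\|_{-m}=\sup_{\|\phi\|_{C^m}\le1}\Big|\int\phi\,d\nu\Big|.
$$

Call a finite set $S$ *$(m,A)$-stable* if $\|\nu\|_{-m}\le A\mathcal D(\nu)$ for every such $\nu$ that is nonnegative off $S$.

**Proposition 4.2.** *(a) Any $L$ points on the line $x=0$ form a $(2L,C_L)$-stable set.*

*(b) There are absolute constants $R_0,v_0>0$ such that $\{0,p\}$, with $p=(x,t)$, is $(4,C)$-stable whenever $|p|\ge R_0$ or $|x|\le v_0|t|$.*

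## 5. Discussion

The limit found here belongs to TV minimization and to positivity used as the only prior. It does not apply to estimators that are told the number of sources, because the competing scene may have many atoms.

The two-point law is sharp only up to constants, and we have not computed these or $N_0$. The mesh exponent in Theorem 2.1 comes from crude uses of Markov's inequality. We expect $h\le cK_\beta^{-2}$ to suffice, but have not proved it. The non-recovery argument uses ranges on both sides of the sources, so it says nothing about sources at an end of the search interval. Finally, all results concern the Fresnel operator, and the exact spherical-wave kernel would require a separate argument.

## Appendix A. Estimates for exponential sums

We use the Turán–Nazarov inequality [12]. If $f$ is a sum of at most $M$ terms $c_je^{i\xi_jx}$ with real $\xi_j$, and $A$ is a subset of positive measure of an interval $I$, then

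$$\sup_I|f|\le(C|I|/|A|)^{M-1}\sup_A|f|.$$

Take for $A$ the part of $[-R,R]$ where $|f|$ is at most twice its mean. This gives

$$
|f(x)|\le\Big(\frac{C_0|x|}R\Big)^M\frac1{2R}\int_{-R}^R|f|,\qquad|x|\ge R. \tag{A.1}
$$

In this appendix, $f$ has at most $M$ frequencies, all in $[-2,2]$, where $M\ge8$. As before, $\ell=\log M$.

**Lemma A.1.** *If $|I|\le2$, then $\sup_I|f'|\le D|I|^{-1}\sup_I|f|$, where $D=CM^2\ge1$.*

*Proof.* Rescale so that $I=[-1,1]$ and $\sup_I|f|=1$. By (A.1), the entire function $f(z)\operatorname{sinc}^Mz$ is bounded by $C_0^M$ on $\mathbb R$. Its exponential type is at most $M+2$, so $|f|\le e^{CM}$ on $|z|\le2$. A Taylor polynomial $q$ of degree $O(M)$ therefore satisfies $|f-q|+|f'-q'|\le1$ on $I$. Apply Markov's inequality to $q$. ∎

**Lemma A.2.** *There is an absolute constant $b$ such that, for $0<s\le2M$,*

$$\int_{|x|>bM}|f|G_s\le\frac14\int_{\mathbb R}|f|G_s.$$

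*Proof.* Put $R=\sqrt{sM}\le\sqrt2M$. On $[-R,R]$ we have $G_s\ge e^{-M/4}G_s(0)$. By (A.1) and the substitution $x=Ry$, the ratio of the two integrals is at most

$$\frac12\int_{|y|>b/\sqrt2}\big(C_0|y|e^{(1-y^2)/4}\big)^M\,dy.$$

This is below $1/4$ for large $b$, uniformly in $M$. ∎

The next lemma is the source of the logarithm.

**Lemma A.3.** *Suppose that $\int|f|G_s\le se^{2s/\ell^2}$ for $2\le s\le M$. Then $|f^{(j)}(x_0)|\le C_j$ for all $|x_0|\le1$ and $j\ge0$.*

*Proof.* For $1\le X\le M$, choose $s=\min(2X^2,X\ell,M)$. Then $X^2/4s\le\frac18+X/4\ell+X^2/4M$ and $2s/\ell^2\le2X/\ell$. Hence

$$
\int_{-X}^X|f|\le CX^3\exp\Big(\frac{3X}\ell+\frac{X^2}{4M}\Big). \tag{A.2}
$$

Taking $X=M$ and using (A.1), we get $|f(x)|\le(C'|x|/M)^M$ for $|x|\ge M$.

For an absolute integer $q\ge6$, define

$$
g(y)=\operatorname{sinc}^{qM}\Big(\frac yM\Big)\prod_{j=1}^M\operatorname{sinc}^3\Big(\frac{ey}{j\ell}\Big).
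$$

Its exponential type is at most $q+3e(1+\ell)/\ell\le q+13$. Each factor with $j\le|y|/\ell$ has modulus at most $e^{-3}$. Also, $\operatorname{sinc}^2z\le(1+z^2/3)^{-1}$ on $\mathbb R$. It follows that

$$
|g(y)|\le e^3\exp\Big(-\frac{3|y|}\ell-\frac{qy^2}{12M}\Big)\quad(|y|\le2M),\qquad
|g(y)|\le\Big(1+\frac{y^2}{3M^2}\Big)^{-qM/2}\quad(y\in\mathbb R).
$$

Let $F(x)=f(x)g(x-x_0)$. The first bound and (A.2) give $\int_{X-1\le|x|\le X}|F|\le CX^3$ for $1\le X\le M$. The second gives $|F(x)|\le1$ for $|x|\ge M$, once $q$ is large in terms of $C'$.

The spectrum of $F$ lies in a fixed interval, so $F=F*\psi$ for a fixed Schwartz function $\psi$. Therefore $|F^{(j)}(x_0)|\le C_j$. Finally, $g(0)=1$, and $|g^{(j)}(0)|\le(q+13)^j$ by Bernstein's inequality. Leibniz's rule and induction on $j$ finish the proof. ∎

## Appendix B. Proof of the Harnack inequality

### B.1. Proof of Theorem 3.1

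Put $T=\ell^2$ and

$$U(s,t)=\int u(x,t)G_s(x)\,dx.$$

The term $e^{i(\xi x\pm\xi^2t)}$ contributes $e^{-\xi^2(s\mp it)}$. Thus $U$ is harmonic in $(s,t)$, which is the dual form of (1.2). By Lemma A.2 and the nonnegativity of $u$,

$$
U(s,t)\ge\frac12\int|u(x,t)|G_s(x)\,dx,\qquad0<s\le2M,\quad|t|\le T. \tag{B.1}
$$

Fix $0<\varepsilon\le1$ and put $m=U(\varepsilon,0)/\varepsilon$. The constants below are independent of $\varepsilon$.

For $1\le s\le T$, Harnack's inequality in the disc of center $(s,0)$ and radius $s$ gives $U(s,0)\le2sm$. For $T\le s\le M$, the disc of radius $T$ gives $|U_s(s,0)|\le2U(s,0)/T$. Hence $U(s,0)\le2sm\,e^{2s/T}$ for $1\le s\le M$. For $2\le s\le M$ and $|t|\le1$, the disc of radius $2$ gives $U(s,t)\le3U(s,0)$. By (B.1),

$$
\int|u(x,t)|G_s(x)\,dx\le12m\,se^{2s/\ell^2},\qquad2\le s\le M,\quad|t|\le1. \tag{B.2}
$$

Lemma A.3 now gives $|\partial_x^ju|\le C_jm$ on $[-1,1]^2$. The equation $u_{tt}=-u_{xxxx}$ bounds the derivatives of even order in $t$. Those of odd order follow from $\|f'\|_\infty\le C(\|f\|_\infty+\|f''\|_\infty)$ on $[-1,1]$. Thus

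$$\|u\|_{C^3([-1,1]^2)}\le Cm. \tag{B.3}$$

It remains to bound $m$. Let $q$ be the cubic Taylor polynomial of $u(\cdot,0)$ at zero. Then $\int qG_\varepsilon=u(0)+\varepsilon u_{xx}(0)$, and

$$|u(x,0)-q(x)|\le Cmx^4+|u(x,0)|\,\mathbf 1_{|x|>1}.$$

For $|x|\ge1$ we have $G_\varepsilon\le C\varepsilon^2G_2$. Using (B.2) with $s=2$, we obtain

$$\varepsilon m=U(\varepsilon,0)\le u(0)+\varepsilon u_{xx}(0)+C\varepsilon^2m.$$

Fix $\varepsilon$ with $C\varepsilon\le1/2$. Then $m\le2u_{xx}(0)+2u(0)/\varepsilon$, and (B.3) completes the proof. ∎

### B.2. Proof of Corollary 3.2

On vertical lines, $u$ and its derivatives are exponential sums covered by Lemma A.1. Let $\delta=\varepsilon/D$, where $\varepsilon\le1/4$ is a small absolute constant, and set

$$\tilde u(x,t)=\frac1{2\delta}\int_{-\delta}^\delta u(x,t+t')\,dt'.$$

We may assume that the mesh satisfies $h\le\delta/(2D^2)$, since this bound has order $M^{-6}$.

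We first show that $\tilde u$ is nonnegative. Let $J\subset R_M$ be a vertical segment of length $2\delta$, and put $A=\sup_J|u|$. Lemma A.1 and density give $u\ge-hDA/|J|\ge-A/(4D)$ on $J$. So $u$ attains the value $A$, and $u\ge A/2$ on a subsegment of length $|J|/(2D)$. Together these bounds give $\int_Ju\ge0$.

Consequently $\tilde u(x,t)=\tilde w(x+at,t)$, where $\tilde w\in\mathcal B_M$ satisfies the hypothesis of Theorem 3.1. Here we used $\ell^2\le M$. Thus

$$Z:=\|\tilde u\|_{C^3(B_0)}\le C\big(C_1\tilde u_{xx}(0)+C_2\tilde u(0)\big).$$

Let $v$ be a derivative of $u$ of order at most three, and let $\tilde v$ be its average. For $|x|\le1/2$, let $A$ now be the supremum of $|v(x,t)|$ over $|t|\le\frac12+\delta$. Lemma A.1 gives $|v_t|\le DA$ on this segment. Hence $A\le Z+2\delta DA$, so $A\le2Z$, and $|v-\tilde v|\le2\varepsilon Z$ on $B_0$.

Since $u(0)=0$, we conclude that $Z\le Cu_{xx}(0)+C'\varepsilon Z$. For small $\varepsilon$ the last term can be absorbed, and $\|u\|_{C^3(B_0)}\le2Z$. ∎

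## Appendix C. Proofs of the non-recovery theorems

We use the M. Riesz extension theorem in the following form. Suppose that a subspace of $C(\Omega,\mathbb R)$ contains the constants. Then every linear functional that is nonnegative on its nonnegative elements is represented by a positive measure.

Put $M=4N+3$ and rescale by $\Lambda=AK_\beta$. There is an absolute $A_0$ such that, for $A\ge A_0$, all frequencies $n/\Lambda$ lie in $[-\frac12,\frac12]$ and the rescaled $R_{\beta,\tau}$ contains $R_M$. The constant $c$ is chosen after $A$.

### C.1. Proof of Theorem 2.1

Translate so that $p_1=0$, and lift $\Omega$ periodically to $\mathbb R^2$. In the new coordinates the mesh is at most $A^2cN^{-6}$, and

$$|x_2|\le Ac,\qquad|\gamma'|\le Ac,\qquad|\gamma''|\le c.$$

Suppose that $\mu_0$ is a minimizer whose support contains $p_1$ and $p_2$.

*Step 1: the dual certificate.* By Hahn–Banach, the minimum in (2.1) is the norm of the functional $P\mapsto\int P\,d\mu_0$ on $V|_\Omega\subset C(\Omega)$. This norm is attained. Hence there is $Q\in V$ with $|Q|\le1$ on $\Omega$ and $Q\mu_0=|\mu_0|$. In particular, $|Q(p_1)|=|Q(p_2)|=1$.

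First take $A=A_0$. On each vertical unit segment of $R_M$, Lemma A.1 gives $\sup|Q|\le1+hD\sup|Q|$. Thus $|Q|\le2$ on $R_M$. Lemma A.2 gives $\int|Q(\cdot,t)|G_s\le3$ for $|t|\le1$ and $s\le2M$. Lemma A.3 then bounds $Q_x$ and $Q_t=-iQ_{xx}$ on $[-1,1]^2$. Increasing $A$ by an absolute factor, we arrange that

$$|Q_x|+|Q_t|\le\tfrac1{10}\quad\text{on }[-1,1]^2.$$

Fix this value of $A$.

*Step 2: removing the phases.* Since $|t_2|\le|x_2|\le1$, we have $Q(p_2)=e^{i\varphi}Q(0)$ with $|\varphi|\le|x_2|/4$. On $[-\frac12,\frac12]$, the function $\xi\mapsto\xi x_2+\xi^2t_2$ takes every value in $[-|x_2|/4,|x_2|/4]$. So there is $|\xi_0|\le\frac12$ for which $W=Q(0)E_{\xi_0}$ agrees with $Q$ at both points. Note that

$$
\big(E_\xi\overline{E_{\xi_0}}\big)(x,t)=E_{\xi-\xi_0}(x+2\xi_0t,t). \tag{C.1}
$$

For $P\in V$, the function $\operatorname{Re}(P\overline W)$, plus any real constant, therefore has the form required in Corollary 3.2.

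*Step 3: a nonzero nonnegative certificate.* The function $u=1-\operatorname{Re}(Q\overline W)$ is nonnegative on $\Omega$ and vanishes at $p_1$ and $p_2$. If $u\not\equiv0$, go to Step 4.

Suppose that $u\equiv0$. The frequency vectors $\pm(\zeta,\zeta^2)$ with $\zeta\ne0$ are all distinct, so (C.1) forces $\xi_0$ to be a sensor frequency and $Q=W$. Thus $\mu_0=\overline W|\mu_0|$ is in phase at that sensor. In this case only, assume also that the minimizer is unique.

The real space $V'=\{\operatorname{Re}(P\overline W)|_\Omega:P\in V\}$ contains the constants. We claim that some nonzero $u\in V'$ satisfies $u\ge0$ and $\int u\,d|\mu_0|=0$. If not, choose $p\in\Omega$ that is not an atom of $\mu_0$. Finite-dimensional compactness gives $\varepsilon>0$ such that $\int u\,d|\mu_0|\ge\varepsilon u(p)$ for all nonnegative $u\in V'$. By the extension theorem, some measure $\sigma\ge\varepsilon\delta_p$ agrees with $|\mu_0|$ on $V'$. Then $\overline W\sigma\ne\mu_0$ has the same data and norm as $\mu_0$, contradicting uniqueness.

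This proves the claim. The resulting $u$ vanishes on the support of $\mu_0$.

*Step 4: convexity.* In both cases, Corollary 3.2 gives $\|u\|_{C^3(B_0)}\le Cu_{xx}(0)$. Since $u$ is analytic and nonzero, $u_{xx}(0)>0$. Along the graph,

$$
\frac{d^2}{dx^2}u(x,\gamma(x))=u_{xx}+2u_{xt}\gamma'+u_{tt}\gamma'^2+u_t\gamma''\ge(1-C'c)\,u_{xx}(0)>0
$$

for small $c$. A strictly convex function that vanishes at both endpoints is negative between them. This contradicts $u\ge0$ on $\Omega$. ∎

### C.2. Proof of Theorem 2.2

Take $A=A_0$, and let $v'=\Lambda^2v$ be the rescaled variance. Let $u\in\operatorname{Re}V$ be nonnegative on the rectangle, and put $Z=\|u\|_{C^3([-1,1]^2)}$. Taylor's formula and Theorem 3.1 give, for small $c$,

$$
\int u\,d\sigma\ge u(0)+\frac{v'}2\Big(u_{xx}(0)-\frac{A_0c}3Z\Big)\ge\Big(1-\frac{C_2v'}{2C_1}\Big)u(0).
$$

The last coefficient is positive for small $c$. By the extension theorem, the difference between the two sides is integration against a positive measure. Add to that measure the atom $(1-C_2v'/2C_1)\delta_0$. The result has the same data as $\sigma$, and hence mass one. ∎

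## Appendix D. Proof of the recovery theorem

### D.1. Proof of Proposition 4.1

Put $k=\tau^{-1/2}\ge\sqrt N$ and $\kappa=k/20$. For large $N$,

$$2\le\Lambda/k\le2c_1\sqrt N. \tag{D.1}$$

Let $N'=\lfloor\vartheta N\rfloor$. We fix the absolute constant $\vartheta\le1/2$ so small that $C_0^{2N'+4}\le2^N$ for large $N$.

*Interpolation.* The function

$$B(z)=\prod_{|n|\le N'}\tanh\frac{\pi(z-n)}{4\kappa}$$

is holomorphic in the strip $\Sigma=\{|\operatorname{Im}z|\le\kappa\}$ and unimodular on its boundary. Its zeros there are the nodes $n$, and they are simple. Define

$$P_\xi=\sum_{|n|\le N'}\frac{B(\xi)\,e^{-(n-\xi)^2/\kappa^2}}{B'(n)(\xi-n)}\,E_n.$$

The residue theorem gives

$$
E_\xi-P_\xi=\frac{B(\xi)}{2\pi i}\int_{\partial\Sigma}\frac{E_z\,e^{-(z-\xi)^2/\kappa^2}}{B(z)(z-\xi)}\,dz. \tag{D.2}
$$

For real $\alpha$ and $|\alpha'|\le\pi/8$, we have $|\tanh(\alpha+i\alpha')|^2\le1-\frac12e^{-2|\alpha|}$. Hence, for $|w-\xi|\le\kappa/2$,

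$$\log|B(w)|\le-c\sum_{|n|\le N'}e^{-32|\xi-n|/k}.$$

Take $c_1\le\min(\vartheta/4,1/256)$ and $|\xi|\le\Lambda$. There are two cases.

- If $k\log N\le N$, then $|\xi|\le2c_1N\le N'$. At least $\sqrt N/2$ nodes lie within distance $\sqrt N\le k$ of $\xi$.
- If $k\log N>N$, then $|\xi|\le2c_1k\log N$. The nodes $|n|\le N/\log N$ contribute at least $e^{-32}N^{3/4}/\log N$ to the sum.

In both cases $|B(w)|\le e^{-c_3\sqrt N}$ for large $N$, with $c_3$ independent of $c_1$. We also require $c_1\le c_3/2$.

On the contour, write $z=\xi+\kappa(y\pm i)$. For $|t|\le3\tau$,

$$|E_z(x,t)|\le e^{\kappa|x|+0.3\Lambda/k+|y|},\qquad|z|\le\Lambda(2+|y|).$$

Differentiate (D.2), using Cauchy's estimate for the derivatives of $B(\xi)$. Each application of $\Lambda\partial_\xi$ costs a factor $C\Lambda/\kappa$, and powers of $y$ are absorbed by the Gaussian. By (D.1), for all real $x$ and $|t|\le3\tau$,

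$$
|\partial_x^a\partial_t^{a'}H|\le C_{a,a'}\Lambda^{a+2a'}\eta_0e^{\kappa|x|},\qquad\eta_0=Ne^{-c_3\sqrt N/2}. \tag{D.3}
$$

*The positive majorant.* Put

$$
J=\min(N,\lfloor k/2\rfloor),\qquad\phi_j(x)=\frac{(k\sin(x/2))^{2j}}{(2j)!},\qquad q=\sum_{j=0}^J\phi_j.
$$

With $\phi_{-1}=0$, direct differentiation gives $\phi_j''=\frac{k^2}4\phi_{j-1}-j^2\phi_j$. On the span of $\phi_0,\dots,\phi_J$, with the maximum norm on coefficients, $\partial_x^2$ therefore has norm at most $k^2/2$.

Since $q$ is a real even trigonometric polynomial of degree at most $N$,

$$u_*:=\cos(t\partial_x^2)\,q=\operatorname{Re}\sum_n\hat q(n)E_n\in\operatorname{Re}V.$$

For $|t|\le\tau$, the coefficients of $u_*$ in the basis $\phi_j$ differ from one by at most $\cosh(1/2)-1<1/2$. Thus $u_*\ge q/2$.

For complex $|x|\le4/k$ and $|t|\le4\tau$, the same expansion gives $|u_*|\le C$. Cauchy's estimates and (D.3) prove (4.2), with $c_2=c_3/4$.

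*Domination.* It remains to show that $|H|\le C\eta_0q$ for $|x|\le\pi$. Put $X=4\pi N/k$ and $y=k|x|/\pi$, so that $y\le k|\sin(x/2)|$.

If $|x|\le X$, then $y\le\min(k,4N)\le4J$. The term $j=\lfloor y/4\rfloor$ gives

$$q\ge\frac{y^{2j}}{(2j)!}\ge4^j\ge\tfrac14e^{\kappa|x|},$$

so (D.3) suffices.

If $X<|x|\le\pi$, then $J=N$ and $q\ge(y/2N)^{2N}=(2|x|/X)^{2N}$. Taking difference quotients in $\xi$ shows that $H(\cdot,t)$ is a locally uniform limit of sums with at most $2N'+4$ real frequencies. Hence (A.1) applies to it. Since $e^{\kappa X}=e^{\pi N/5}\le2^N$,

$$|H|\le C\eta_0\,2^N(C_0|x|/X)^{2N'+4}\le C\eta_0(2|x|/X)^{2N}\le C\eta_0q.$$

This proves (4.1) for large $N$. ∎

### D.2. Proof of Proposition 4.2

Write $\mathcal D=\mathcal D(\nu)$ and $F=F_\nu$.

*Points on one bearing.* Let the points be $(0,t_i)$. Constants in this part depend on $L$. Since $x^2$ vanishes on $S$,

$$\int x^2\,d|\nu|=\int x^2\,d\nu=-\operatorname{Re}F''(0)\le\mathcal D.$$

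For $0<\xi\le1$, both $(F(\xi)+F(-\xi))/2$ and $(F(\xi)-F(-\xi))/(2i\xi)$ have modulus at most $\mathcal D$. Also, $|\cos\xi x-1|\le x^2$ and $|\xi^{-1}\sin\xi x-x|\le x^2$. Since $\nu$ is real, it follows that

$$
\Big|\int e^{i\omega t}\,d\nu\Big|+\Big|\int xe^{i\omega t}\,d\nu\Big|\le4\mathcal D,\qquad|\omega|\le1. \tag{D.4}
$$

Put $\zeta(t)=1-\int_0^1e^{i\omega t/(2L)}d\omega$ and $\Pi(t)=\prod_i\zeta(t-t_i)$. The function $\zeta$ has a simple zero at the origin, has no other real zero, and tends to one at infinity. Hence, for $1\le m\le2L$ and any $a$, a function $g\in C^m(\mathbb R)$ can be written as

$$g=g(a)+\zeta(\cdot-a)\,\tilde g,\qquad\|\tilde g\|_{C^{m-1}}\le C\|g\|_{C^m}.$$

Let $\|\phi\|_{C^{2L}}\le1$. Apply this division to $\phi(0,\cdot)$ successively at $t_1,t_1,\dots,t_L,t_L$, and to $\phi_x(0,\cdot)$ at $t_1,\dots,t_L$. With Taylor's formula in $x$, this yields

$$|\phi(x,t)-g_0(t)-xg_1(t)|\le C\big(x^2+|\Pi(t)|^2\big).$$

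Here $g_0$ and $g_1$ are bounded linear combinations of products of fewer than $2L$ translates of $\zeta$. Thus $g_0$, $g_1$ and $|\Pi|^2$ are Fourier transforms of measures on $[-1,1]$ of norm at most $C$.

Since $\Pi$ vanishes on $S$, we have $\int|\Pi|^2d|\nu|=\int|\Pi|^2d\nu$. Now (D.4) gives $|\int\phi\,d\nu|\le C\mathcal D$, which proves (a).

*Distant pairs.* Fix a nonnegative $g\in C_c^\infty(-1,1)$ of integral one, and let $\Psi=\int g(\xi)\operatorname{Re}E_\xi\,d\xi$. By van der Corput's lemma, $\Psi$ and its derivatives tend to zero at infinity. Its only global maximum is at the origin, where the Hessian is negative definite. Hence $1-\Psi(z)\ge c\min(1,|z|^2)$.

Let $p_1=0$ and $p_2=p$. Consider the six translates of $\Psi,\Psi_x,\Psi_t$ to these points. Each has $\nu$-integral of modulus at most $\mathcal D$. As $|p|\to\infty$, their matrix of values and gradients on $S$ tends to an invertible block-diagonal matrix. For large $|p|$, they therefore interpolate any values and gradients on $S$, with coefficients bounded in terms of the data.

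Let $\Psi^*$ interpolate value one and gradient zero at both points. On the set of points nearest to $p_i$, the difference $\Psi^*-\Psi(\cdot-p_i)$ is $o(1)$ in $C^2$, and it vanishes with its gradient at $p_i$. Thus, for $|p|\ge R_0$,

$$1-\Psi^*\ge c\rho,\qquad\rho=\min\big(1,\operatorname{dist}(\cdot,S)^2\big).$$

Since $1-\Psi^*$ vanishes on $S$, this gives $\int\rho\,d|\nu|\le C\mathcal D$. Any $\phi$ with $\|\phi\|_{C^2}\le1$ differs from its interpolant by at most $C\rho$. Hence $\|\nu\|_{-4}\le\|\nu\|_{-2}\le C\mathcal D$.

*Nearly radial pairs.* Let $p=(vt_2,t_2)$ with $|p|\le R_0$ and $|v|\le v_0$. Fix $\chi\in C_c^\infty(\mathbb R^2)$ equal to one on the disc of radius $R_0$. For small $v_0$, the map $\Phi(x,t)=(x-vt\chi(x,t),t)$ is a diffeomorphism that sends $S$ into the line $x=0$.

For $|\xi|\le1$ and $j\le2$, the functions $\partial_\xi^j(E_\xi\circ\Phi-E_\xi)$ have $C^4$ norm $O(|v|)$. Part (a) therefore gives

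$$
\|\nu\|_{-4}\le C\|\Phi_*\nu\|_{-4}\le C\mathcal D(\Phi_*\nu)\le C\mathcal D+Cv_0\|\nu\|_{-4}.
$$

For small $v_0$ the last term can be absorbed. ∎

### D.3. Proof of Theorem 2.3

Let $\mu_0\ge0$ be carried by the given set $S$. The datum $n=0$ shows that $\mu_0$ is a minimizer and that every minimizer $\mu$ is positive. Thus $\nu=\mu-\mu_0$ is real, is nonnegative off $S$, and annihilates $V$. Translate one source to the origin and regard $\nu$ as a measure on $[-\pi,\pi)\times[-\tau,\tau]$.

*Case 1: all sources satisfy $|x|\le\sqrt\tau$.* This includes part (b). Rescale by $\Lambda=c_1K$. In part (a), the hypothesis gives $\Lambda|\Delta x|\ge R_0$ or $|\Delta x|\le v_0\Lambda|\Delta t|$. In both parts, therefore, the rescaled $S$ is $(2L,C_L)$-stable.

By (D.1), the unit neighborhood of $S$ lies in the region where (4.2) holds. Choose a cutoff $0\le\chi\le1$ supported in this neighborhood, equal to one on $S$, and with $\|\chi\|_{C^{2L}}\le C_L$.

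Let $H$ be the error in Proposition 4.1 for $j\le2$ and a rescaled frequency $|\xi|\le1$. For $|\alpha|=1$, put $\phi=\operatorname{Re}(\alpha H)-\eta u_*$. By (4.1), $\phi\le0$ on the support of $\nu$. Also, $(1-\chi)\nu\ge0$. Since $\nu$ annihilates $V$ and $u_*$,

$$
\operatorname{Re}\big(\alpha F_\nu^{(j)}(\xi)\big)=\int\phi\,d\nu\le\int\chi\phi\,d\nu\le C_L\eta\|\nu\|_{-2L}\le C_L'\eta\,\mathcal D(\nu).
$$

Taking the supremum gives $\mathcal D(\nu)\le C_L'\eta\,\mathcal D(\nu)$. For $N\ge N_0(L)$, this forces $\mathcal D(\nu)=0$. Stability then gives $\nu=0$.

*Case 2: two sources with $\sqrt\tau<|\Delta x|\le N^{-1/2}$.* Enlarge $I$ to length $|\Delta x|^2\le1/N$. The new value of $K$ satisfies $K|\Delta x|\ge\log N$, so Case 1 applies for large $N$.

*Case 3: two sources with $|\Delta x|>N^{-1/2}$.* Here the physical aperture suffices. Rescale by $N$. The sources are now at least $\sqrt N$ apart on a cylinder of circumference $2\pi N$ and height at most $N$. With $g$ and $\Psi$ as in D.2, Poisson summation gives

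$$
\Psi_N(x,t):=\frac1N\sum_ng(n/N)\operatorname{Re}E_{n/N}(x,t)=\sum_{m\in\mathbb Z}\Psi(x+2\pi Nm,t).
$$

Let $|x|\le\pi N$ and $|t|\le N$. For $m\ne0$, the phase in the integral defining the $m$th term has first derivative at least $|m|N$ and second derivative at most $2N$ in modulus. Two integrations by parts show that $\Psi_N-\Psi=O(N^{-2})$ in $C^3$ on this rectangle.

For large $N$, the distant-pair construction of D.2 therefore works on the cylinder with $\Psi_N$ in place of $\Psi$. The constant function and all six translates now lie in $\operatorname{Re}V$, so their $\nu$-integrals vanish. Hence $\int\rho\,d|\nu|=0$, and $\nu$ is carried by $S$. Interpolation of values on $S$ gives $\nu=0$. ∎

## Appendix E. Proof of Corollary 2.5

For $d=\lambda/2$, the coordinates (1.1) of a point at range $r'$ are

$$x=\pi\cos\theta,\qquad t=-\frac{\lambda}{4\pi r'}(\pi^2-x^2).$$

This map is injective into $\mathbb T\times\mathbb R$. Let $\Omega$ be the image of $\mathcal R\times\Theta$. The row $r'=r$ is a graph $\gamma$ with $|\gamma'|,|\gamma''|\le\lambda/r$. Deleting sensors preserves non-recovery, and adding sensors preserves recovery.

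(a) Put $N=N_r-1$ and enlarge the array to $|n|\le N$. The image of $[r/2,2r]\times\Theta$ contains $p_1+R_{\beta,\tau}$ with $\beta\asymp1$ and $\tau\asymp\lambda/r$. Thus $K_\beta\asymp1/\Delta_*$.

Since $r\ge CD_{\rm ap}$, we have $\tau K_\beta^2\le C'N$. The vertical mesh is therefore $O(\tau N^{-8})=O(N^{-7}K_\beta^{-2})$. Moreover,

$$K_\beta\lambda/r=O\big(N\lambda/r+\sqrt{\lambda/r}\,\log N\big),$$

which is as small as required when $r/D_{\rm ap}$ and $N$ are large. Theorem 2.1 applies.

(b) Put $N=\lfloor(N_r-1)/2\rfloor$ and retain the sensors $0,\dots,2N$. We have

$$E_{N+n}(x,t)=E_N(x,t)\,E_n(x+2Nt,t).$$

Multiply the scene by $E_N$ and by a constant phase, and apply the shear $x\mapsto x+2Nt$. This turns the problem into (2.1) for a positive pair. The curvatures lie in an interval of length $\tau=2\lambda/r\le1/N$, so $K\asymp1/\Delta_*$.

Before the shear, the distance between the $x$-coordinates in $\mathbb T$ is at least $c|\theta_2-\theta_1|$. The shear changes it by at most $2\pi N(\lambda/r)|\theta_2-\theta_1|$, which is less than half as much when $r/D_{\rm ap}$ is large. Theorem 2.3(a) applies. ∎
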